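# The Worst-Case Loss of Compress-Forward on a Class of Multiple Access Channels with Feedback and Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the strategies of Ong and Motani for the three-node multiple access channel with feedback and correlated sources (MACFCS) can be improved. We study channels with one modulo-additive noisy link and two overheard noiseless links, where the sensors make mutually independent observations related to the noise. For this class and arbitrarily correlated sources, we characterize the least number of channel uses per source symbol. Let the link alphabets have size at most $q$, and let $\Lambda=\log q/\log\log q$. As $q\to\infty$, the worst-case factor lost on this class by compress-forward, even in the form of noisy network coding, is $(1+o(1))\Lambda$. For the best block Markov code with $d$ blocks of encoder memory, $1\le d\le\sqrt{\log q}$, it is $\Theta(\sqrt{\Lambda/d})$.

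## 1 Introduction

Two sensors hold correlated data for a single destination. Each also receives a signal of its own, which may tell it something about the noise at the destination. A sensor can simply forward a description of this signal, or it can first consult the other sensor about which part is worth forwarding. We determine how much such consultation can gain, and how much memory it needs.

Ong and Motani [1] gave a decode-forward strategy and a compress-forward strategy for the MACFCS. They also combined Slepian-Wolf coding [2] with the partial decode-forward strategy of Carleial [3]. Compress-forward was later extended to general networks as noisy network coding by Lim *et al.* [4], and applied to encoders that observe independent states by Li *et al.* [5]. Outer bounds for independent messages were derived by Tandon and Ulukus [6] and by Gohari and Kramer [7].

As in [1], node $j\in\{1,2\}$ observes the $j$-th component of an i.i.d. source $(S_1,S_2)$. It sends $X_j$ and receives $Y_j$ as strictly causal feedback. The destination receives $Y_3$. Alphabets are finite and $\log$ is to base 2. Let $\kappa^*$ be the infimum of the number of channel uses per source symbol at which both sources can be recovered with vanishing block error probability.

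We call the MACFCS a *sensed-noise channel* if

$$X_1=(V,T_1),\quad X_2=T_2,\quad Y_1=(A,T_2),\quad Y_2=(B,T_1),\quad Y_3=(V+Z,T_1,T_2).$$

Here $V$ and $Z$ lie in an abelian group $\mathcal G$. The triples $(A,B,Z)$ are i.i.d. over time and independent of the sources, and $A$ is independent of $B$. The noiseless links have capacities $c_j=\log|\mathcal T_j|\ge1$. The channel has *size at most $q$* if $|\mathcal G|,|\mathcal T_1|,|\mathcal T_2|\le q$. This does not restrict the alphabets of $A$ and $B$. We write

$$L=\log q,\qquad \Lambda=L/\log L.$$

The closest capacity result that we know is that of Aleksic *et al.* [8] on modulo-sum relay channels. There only the relay observes the noise, and compress-forward is optimal. In two-terminal source coding, Ma and Ishwar [9] showed that two messages can beat one by an arbitrarily large factor. Our work differs in giving matching upper and lower bounds on the loss over a channel. One of our lower bounds applies to every block Markov code of limited memory, whatever its codebooks and decoder.

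We compare $\kappa^*$ with two families of strategies.

### 1.1 Compress-Forward

Theorem 2 of [1] cannot serve as a benchmark as printed. Let each input be four uniform bits, let $Y_3$ consist of the first two bits of each input, and let $Y_1,Y_2$ be constant. Take $U_j$ to be the first bit of $X_j$, and $\tilde Y_j=X_j$. Conditions (6) and (7) of [1] then hold for a source $S_1=S_2$ of five bits, although $Y_3$ carries only four. The difficulty is that the quantization codebooks are indexed by messages that the destination has not yet decoded.

We use noisy network coding [4] instead. It allows the same quantizers and does not require independent descriptions. Its rate pairs satisfy

$$\sum_{j\in\mathcal J}R_j\le I(X_{\mathcal J};\tilde Y_{\mathcal J^c},Y_3|X_{\mathcal J^c},Q)-I(Y_{\mathcal J};\tilde Y_{\mathcal J}|X_1,X_2,\tilde Y_{\mathcal J^c},Y_3,Q)\tag{1}$$

for all nonempty $\mathcal J\subseteq\{1,2\}$, for some $p(Q)\prod_jp(x_j|Q)p(\tilde y_j|y_j,x_j,Q)$. Let $\kappa_{\rm CF}$ be the infimum of the $\kappa$ for which $\kappa$ times this region meets the Slepian-Wolf region. In Section 3 we show that the worst ratio $\kappa_{\rm CF}/\kappa^*$ on sensed-noise channels of size at most $q$ is $(1+o(1))\Lambda$.

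### 1.2 Block Markov Coding with Limited Memory

Let $\mu=\log(|\mathcal X_1||\mathcal X_2||\mathcal Y_1||\mathcal Y_2|)$. A code has *depth $d$* if time is divided into blocks of some length $n$ so that the following hold.

1. A node's inputs during a block are a function of its entire source sequence and its current state.
2. At the end of a block, the node computes a new state from its source sequence, its old state and the block's feedback.
3. A state has at most $d\mu n$ bits.

These functions may vary from block to block. The block length, the number of blocks and the decoder are unrestricted. The strategies of [1], [3], [4] and [5] carry only decoded or quantization indices into the next block, and have depth 1.

Let $\kappa_d$ be the analogue of $\kappa^*$ for codes of depth $d$. In Section 4 we show that, on the same class, the worst ratio $\kappa_d/\kappa^*$ is $\Theta(\sqrt{\Lambda/d})$ for $1\le d\le\sqrt L$. Thus one block of memory suffices to reduce the loss of compress-forward to the order of its square root, and no further.

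## 2 Conversations between the Sources

A *conversation* is a finite sequence $\Pi=(M_1,\dots,M_r)$ of finite-valued messages. Each message has a fixed sender. It is a function of the earlier messages, the sender's observation ($A$ or $B$) and the sender's private coins. A public coin counts as a message. Thus $\Pi-(A,B)-Z$ is a Markov chain.

We repeatedly use the standard *rectangle property*. Given any prefix of $\Pi$, the observation and coins of one node are independent of those of the other. In particular, a message does not change the conditional law of the other node's observation. Put

$$\alpha=I(A;\Pi),\quad\beta=I(B;\Pi),\quad\gamma=\log|\mathcal G|-H(Z|\Pi),\quad\gamma_0=\log|\mathcal G|-H(Z).$$

Then

$$\gamma-\gamma_0\le I(A,B;\Pi)=\alpha+\beta.\tag{2}$$

We call $\Pi$ *feasible* if $\alpha\le c_1$ and $\beta\le c_2$.

### 2.1 An Exact Condition

**Theorem 1** *For every sensed-noise channel and every source pair, $\kappa^*$ is the infimum of the $\kappa$ for which some feasible conversation satisfies*

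$$H(S_1|S_2)\le\kappa(c_1-\alpha+\gamma),\tag{3a}$$
$$H(S_2|S_1)\le\kappa c_2,\tag{3b}$$
$$H(S_1,S_2)\le\kappa(c_1+c_2-\alpha-\beta+\gamma).\tag{3c}$$

The proof combines interactive source coding [10], [9] with the converse method of [8]. We use the following result of Harsha *et al.* [11].

**Lemma 1** *Let a distribution $P'$ be known to all, and let $P$ be known to a sender. Given a shared infinite i.i.d. list drawn from $P'$, the sender can name an entry whose law is exactly $P$. This takes a prefix-free string of expected length at most $D+2\log(D+1)+O(1)$, where $D=D(P\|P')$.*

### 2.2 Encoding and Decoding

Fix any conversation with $r$ messages, and fix $\theta\in[0,1]$ with $\theta\alpha\le c_1$ and $\theta\beta\le c_2$. We show that codes of depth $3r\theta$ approach the rates

$$R_1=c_1-\theta\alpha+\theta\gamma+(1-\theta)\gamma_0,\qquad R_2=c_2-\theta\beta.\tag{4}$$

By continuity, we may assume that both constraints on $\theta$ are strict. The codebooks are built in two steps.

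1. Divide the first $\theta n$ positions of each block into groups of a large fixed size. For each group, each $t$ and each value of the group's earlier messages, draw a list as in Lemma 1 from the product of the laws $p(m_t|m^{t-1})$.
2. Draw a uniform random channel code for $V$.

The nodes encode as follows.

1. In block $s+t$, the sender of $M_t$ uses Lemma 1 to generate $M_t$ for the selected positions of block $s$. It sends the strings on its noiseless link.
2. The remaining capacity of the noiseless links, and the input $V$, carry data.

By the law of large numbers, a message of node 1 needs $I(A;M_t|M^{t-1})+\epsilon$ bits per selected position, except with vanishing probability. These informations sum to $\alpha$. Those of node 2 sum to $\beta$.

The destination hears both noiseless links, so it recovers the conversations. It then decodes $V$ over a memoryless channel with output $(V+Z,\Pi)$ at the selected positions and $V+Z$ elsewhere. Uniform inputs give rates $\gamma$ and $\gamma_0$ respectively. Taking many blocks and fixing good codebooks gives (4).

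A node stores only its selected observations from the last $r$ blocks and the strings exchanged about them. Since $\alpha+\beta\le\log(|\mathcal A||\mathcal B|)\le\mu$, this takes at most $3r\theta\mu n$ bits.

Now let $\Pi$ be feasible, and let $(R_1^\circ,R_2^\circ)$ be (4) at $\theta=1$. By (2), the pair $(R_1^\circ-\beta,c_2)$ is dominated by (4) at $\theta=0$. Time sharing therefore achieves all pairs with

$$R_1\le R_1^\circ,\qquad R_2\le c_2,\qquad R_1+R_2\le R_1^\circ+R_2^\circ.$$

If (3) holds, we can choose

$$r_1\in[H(S_1|S_2),\kappa R_1^\circ],\qquad r_2\in[H(S_2|S_1),\kappa c_2],\qquad r_1+r_2=H(S_1,S_2).\tag{5}$$

Slepian-Wolf coding at these rates completes the achievability proof.

### 2.3 The Converse

Consider a code with $m$ source symbols and $\nu$ channel uses. We may take the encoders to be deterministic. Let $\mathbf S=(\mathbf S_1,\mathbf S_2)$ be the source sequences, let $\mathbf T$ be all symbols on the noiseless links, and let $O_i=(A_i,B_i,Z_i)$. Then

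$$\Pi_i=(\mathbf S,O^{i-1},\mathbf T)\tag{6}$$

is a conversation about $(A_i,B_i)$. Its public coin is $(\mathbf S,O^{i-1})$, and its private coins are the later observations. Denote its parameters by $\alpha_i,\beta_i,\gamma_i$. Choosing $i$ by a uniform public coin gives a conversation whose parameters $\alpha,\beta,\gamma$ are their averages.

The sequences $A^\nu$ and $B^\nu$ are independent given $\mathbf S$ and any prefix of $\mathbf T$. The chain rule therefore gives

$$\nu\alpha=I(A^\nu;\mathbf T|\mathbf S)=H(\mathbf T|\mathbf S,B^\nu)=\sum_tH(T_{1t}|\mathbf T^{t-1},\mathbf S),$$

and likewise $\nu\beta=\sum_tH(T_{2t}|\mathbf T^{t-1},\mathbf S)$. So the conversation is feasible, and $H(\mathbf T|\mathbf S)=\nu(\alpha+\beta)$. Since $\Pi_i$ determines $V^i$ and $Z^{i-1}$,

$$H(Y_3^\nu|\mathbf S)\ge\nu(\alpha+\beta)+\sum_iH(Z_i|\Pi_i)=\nu(\alpha+\beta+\log|\mathcal G|-\gamma).\tag{7}$$

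Given $(\mathbf S_2,\mathbf T^{t-1})$, the sequence $B^\nu$, and hence $T_{2t}$, is independent of $\mathbf S_1$. It follows that

$$H(Y_3^\nu|\mathbf S_2)\le\nu(c_1+\beta+\log|\mathcal G|).$$

We also have $H(Y_3^\nu)\le\nu(c_1+c_2+\log|\mathcal G|)$. Subtracting (7) from these two bounds and applying Fano's inequality gives (3a) and (3c), with $\kappa=\nu/m$ and a vanishing additive error.

Finally, $Y_3^\nu$ is a function of $(\mathbf S_1,O^\nu,T_2^\nu)$. Hence $I(\mathbf S_2;Y_3^\nu|\mathbf S_1)\le\nu c_2$, which gives (3b) in the same way. For the empty conversation, all three coefficients of $\kappa$ in (3) are at least 1. Mixing it in removes the additive errors at a vanishing increase of $\kappa$. This proves Theorem 1.

We note a consequence. Let $C_1=\sup(c_1-\alpha+\gamma)$ over feasible conversations. Suppose a strategy can time-share between the rate pairs $(C_1/\tau,0)$ and $(0,c_2)$. By (5), it transmits every source pair with

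$$\kappa\le(\tau+1)\kappa^*.\tag{8}$$

## 3 Compress-Forward

### 3.1 The Worst-Case Loss

**Theorem 2** *Over sensed-noise channels of size at most $q$ and sources with $H(S_1,S_2)>0$,*

$$\sup\frac{\kappa_{\rm CF}}{\kappa^*}=(1+o(1))\frac{\log q}{\log\log q}\qquad(q\to\infty).$$

### 3.2 The Upper Bound

The idea is for node 2 to hold the conversation by itself, inventing the replies of node 1. The following approximate triangle inequality bounds what this costs.

**Lemma 2** *Let $P,P'$ be distributions on a set of at most $q$ points, with uniform law $P_0$. Then*

$$D(P\|P_0)\le(1+o(1))\Lambda\,[D(P\|P')+D(P'\|P_0)],$$

*where the $o(1)$ depends only on $q$.*

*Proof.* Put $x=P/P_0\le q$, $y=P'/P_0$ and $\phi(x)=x\ln x-x+1$. In nats, the three divergences are the $P_0$-averages of $\phi(x)$, $y\phi(x/y)$ and $\phi(y)$. We compare $\phi(x)$ with $\psi=y\phi(x/y)+\phi(y)$ pointwise. Let $t=\ln x$.

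Suppose $t\le\sqrt{\ln q}$. From $\phi(x)\ge(\sqrt x-1)^2$ we get

$$\psi\ge(\sqrt x-\sqrt y)^2+(\sqrt y-1)^2\ge\tfrac12(\sqrt x-1)^2.$$

Using $\phi(x)\le(x-1)^2$ for $x\le4$ and $\phi(x)\le xt$ for $x>4$, we also get $\phi(x)\le\max(9,4t)(\sqrt x-1)^2$. Hence $\phi(x)\le O(\sqrt{\ln q})\,\psi$.

Suppose $t>\sqrt{\ln q}$. If $y\le x(\ln t)/t$, then $y\phi(x/y)\ge x(\ln t-\ln\ln t-1)$. Otherwise $\phi(y)\ge x(\ln t)(t-\ln t-1)/t$. In both cases $\psi\ge(1-o(1))x\ln t$. The claim follows from $\phi(x)\le xt$ and $t\le\ln q$. ∎

Take a feasible conversation $\Pi$. Let node 2 generate $U$ from $B$ alone with the kernel $p(\pi|b)$. Then $I(B;U)=\beta$. Put $\gamma_U=\log|\mathcal G|-H(Z|U)$.

Given $\Pi=\pi$, the law of $(A,B)$ is $p(a|\pi)p(b|\pi)$. Given $U=\pi$, it is $p(a)p(b|\pi)$. By data processing,

$$D(P_{Z|\Pi=\pi}\|P_{Z|U=\pi})\le D(P_{A|\Pi=\pi}\|P_A).$$

Averaging Lemma 2 over $\pi$ gives $\gamma\le(1+o(1))\Lambda(\alpha+\gamma_U)$. Since $\alpha\le c_1$,

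$$c_1-\alpha+\gamma\le(1+o(1))\Lambda(c_1+\gamma_U).$$

In (1), choose uniform inputs, $\tilde Y_1$ constant and $\tilde Y_2=U$. The bounds on $R_1$, $R_2$ and $R_1+R_2$ become $c_1+\gamma_U$, $c_2-I(B;U|Z)$ and $c_1+\gamma_U+c_2-\beta$. So the region contains $(c_1+\gamma_U,0)$. It also contains $(0,c_2)$ and is convex. The upper bound follows from (8).

### 3.3 A Matching Channel

Let $N=\lceil L\rceil$, $|\mathcal G|=|\mathcal T_2|=q$ and $|\mathcal T_1|=N$. Let $A$ be uniform on $\{1,\dots,N\}$. Let $B=(K(1),\dots,K(N))$ consist of independent uniform elements of $\mathcal G$, which we call keys. Set $Z=K(A)$. Lapidoth and Steinberg [12] used a related device, in which a channel input selects one of two noise components.

The conversation $(A,K(A))$ is feasible and achieves $R_1=L$. Time sharing with $(0,L)$ gives $\kappa^*\le H(S_1,S_2)/L$.

Now take any nonnegative rate pair satisfying (1), and let $\xi=I(B;\tilde Y_2|T_1,T_2,Q)$. Given $(T_1,T_2,Q)$, the variables $V$, $A$ and $(B,\tilde Y_2)$ are independent. Since the keys are independent, the constraint for $\mathcal J=\{1\}$ gives

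$$R_1\le c_1+I(K(A);\tilde Y_2|A,T_1,T_2,Q)\le c_1+\xi/N.$$

In the constraint for $\mathcal J=\{1,2\}$, the first term is at most $c_1+c_2$, because $Z$ is uniform. The second term is at least $I(B;\tilde Y_2|X_1,X_2,Z,Q)\ge\xi-L$. Hence $\xi\le\log N+2L$, and $R_1\le\log N+3$. For every source pair, therefore,

$$\frac{\kappa_{\rm CF}}{\kappa^*}\ge\frac{H(S_1|S_2)}{H(S_1,S_2)}\cdot\frac L{\log N+3}.$$

Taking $S_2$ constant proves Theorem 2.

The decode-forward strategies of [1] and [3] lose at least this factor on the same channel. Their conditions depend only on the three marginals $p(y_j|x_1,x_2)$. These are unchanged if $Z$ is replaced by independent uniform noise, and node 1 can then send at most $\log N$ bits per use.

## 4 Block Markov Coding with Limited Memory

### 4.1 The Worst-Case Loss

**Theorem 3** *There are absolute constants $C',C''>0$ such that, for all sufficiently large $q$ and all $1\le d\le\sqrt{\log q}$,*

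$$C'\sqrt{\frac{\log q}{d\log\log q}}\le\sup\frac{\kappa_d}{\kappa^*}\le C''\sqrt{\frac{\log q}{d\log\log q}}.$$

*The supremum is over sensed-noise channels of size at most $q$ and sources with $H(S_1,S_2)>0$. Moreover, one such channel gives the lower bound, multiplied by $H(S_1|S_2)/H(S_1,S_2)$, for every such source pair.*

We prove the lower bound in Section 4.2 and the upper bound in Sections 4.3 and 4.4.

### 4.2 The Lower Bound

We make the location of the correct key take $k$ blocks to find. Node 2 must keep all the keys in the meantime, and it has room for only about $d$ blocks of them.

Let $k$ be the least odd integer with $k\ge\sqrt{d\Lambda}$, and let $N=\lceil L^6\rceil$. For large $q$ we have $k\log N\le L$. Let $f_1,\dots,f_k$ be independent uniform maps from $\{1,\dots,N\}$ to itself, and let $K$ be an independent list of $N$ keys. Put $\ell_0=1$ and $\ell_j=f_j(\ell_{j-1})$. Define

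$$A=(f_1,f_3,\dots,f_k),\quad B'=(f_2,f_4,\dots,f_{k-1}),\quad B=(B',K),\quad Z=K(\ell_k).$$

Take $|\mathcal G|=|\mathcal T_2|=q$ and $|\mathcal T_1|=N^k$. Then $\mu\le5L+2NL\le3NL$.

The conversation $(\ell_1,\dots,\ell_k,Z)$ has $\alpha\le c_1$, $\beta\le2L$ and $\gamma=L$. By (4) with $\theta=1/2$, the rate $R_1=L/2$ is achievable. Hence

$$\kappa^*\le2H(S_1,S_2)/L.\tag{9}$$

The next lemma is the pointer chasing argument of Nisan and Wigderson [13], in an information form similar to that of [14]. Write $\Delta(\ell|F)$ for the expected total variation distance between the law of $\ell$ given $F$ and the uniform law.

**Lemma 3** *Let $F$ consist of a public coin and $k-1$ exchanges, in each of which the two nodes speak simultaneously. Then*

$$\Delta(\ell_k|F,B')\le k\sqrt{\frac{I(A,B;F)+k\log N}N}.$$

*Proof.* Let $D_j$ consist of the coin, the first $j-1$ exchanges and $\ell_1,\dots,\ell_{j-1}$. This is a conversation, and $\Delta(\ell_1|D_1)=0$.

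Let $D'$ be $D_j$ together with the $j$-th message of the node that holds $f_{j+1}$. By the rectangle property, $\ell_j$ has the same law given $D'$ as given $D_j$. We obtain $D_{j+1}$ from $D'$ by adding the other node's message and $\ell_j$. Both are functions of $D'$ and that node's observation and coins, so they do not change the law of $f_{j+1}$. Therefore

$$\Delta(\ell_{j+1}|D_{j+1})\le\Delta(\ell_j|D_j)+\frac1N\sum_{x=1}^N\Delta(f_{j+1}(x)|D')\le\Delta(\ell_j|D_j)+\sqrt{\frac{I(f_{j+1};D')}N}.$$

The last step uses Pinsker's inequality and the independence of the entries of $f_{j+1}$. Also, $I(f_{j+1};D')\le I(A,B;F)+k\log N$. Finally, node 1 holds $f_k$, so convexity gives

$$\Delta(\ell_k|F,B')\le\Delta(\ell_k|D_k,B')=\Delta(\ell_k|D_k).\qquad∎$$

Consider a code of depth $d$ and its conversations (6). Divide its blocks into consecutive groups of $k$, the last group possibly shorter. Suppose time $i$ lies in a group that ends with block $t$. Let $W$ be the state of node 2 after block $t$, taken to be empty for the last group. Let

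$$F_i=(\mathbf S,\ O^{i-1},\ \mathbf T\text{ up to the end of block }t).$$

Within a group, the chain rule gives $\sum_iI(O_i;W|F_i)\le H(W)\le d\mu n$. Consequently,

$$\frac1\nu\sum_iI(B_i;F_i,W)\le\beta+\frac{d\mu}k\le L+\frac{3dNL}k.\tag{10}$$

Regard $W$ as one more message of node 2. Given $(F_i,W)$, the two nodes' observations up to block $t$ are then independent. The rest of $\mathbf T$ is determined by $F_i$, $W$, the past observations of node 1, and fresh observations. Hence

$$B_i\text{ is independent of }(A_i,\Pi_i)\text{ given }(F_i,W).\tag{11}$$

For each realization of $(F_i,W,B_i')$, let $g(x)\in[0,L]$ be $L$ minus the conditional entropy of the key $K_i(x)$. Let $\ell$ be the final pointer at time $i$. By (11),

$$\gamma_i\le L-H(Z_i|\Pi_i,W,A_i,B_i')=\mathbb E\,g(\ell).$$

Conditioning on $W$ does not change the law of $A_i$ given $(F_i,B_i')$. So

$$\gamma_i\le\frac1N\sum_x\mathbb E\,g(x)+L\,\Delta(\ell|F_i,B_i')\le\frac{I(B_i;F_i,W)}N+L\,\Delta(\ell|F_i,B_i'),$$

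where the second step uses the independence of the keys and $B_i'$.

The inputs up to and including the block of time $i$ are determined by $(\mathbf S,O^{i-1})$. Thus $F_i$ contains at most $k-1$ exchanges, and Lemma 3 applies. The average of $I(A_i,B_i;F_i)$ is at most $c_1+c_2\le2L$. By (10) and Jensen's inequality,

$$\gamma\le\frac LN+\frac{3dL}k+Lk\sqrt{\frac{3L}N}\le\frac{3dL}k+2.$$

The proof of (3a) now gives

$$H(S_1|S_2)\le\kappa_d\left(k\log N+\frac{3dL}k+2\right)=\kappa_d\cdot O\!\left(L\sqrt{d/\Lambda}\right).$$

Together with (9), this proves the lower bound.

### 4.3 Shortening a Conversation

For the upper bound, we show that a conversation in which node 1 reveals little can be replaced by one with few messages. Smoothing the messages and rejection sampling pieces of a transcript are ideas of Barak *et al.* [15]. Kol [16] and Sherstov [17] used independence of the inputs to remove all dependence on the original length. Ramamoorthy and Rao [18] treated unequal information costs. Those results bound total communication. We need a bound on the number of messages that depends only on the cost of node 1 and saves a factor $\log L$.

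**Lemma 4** *There is an absolute constant $C$ such that the following holds for all large $L$. Let $1\le c_1\le c_2\le L$, let $\Pi$ be feasible, and let $r\ge1$ be an integer. Then there is a conversation $\Pi'$ with at most $3r+1$ messages and*

$$I(A;\Pi')\le L^{1/5}c_1,\qquad I(B;\Pi')\le L^{1/5}c_2.$$

*Moreover, a function $\hat\Pi$ of $\Pi'$ can be coupled with $\Pi$, on the same $(A,B)$, so that*

$$\Pr(\hat\Pi\ne\Pi)\le\frac1L+\frac{Cc_1}{r\log L}.$$

*Proof.* Put $\eta=L^{-6}$ and $\lambda=\lceil L^{1/20}\rceil\ge8$. For any likelihood ratio $\rho=P/P'$, we have

$$\mathbb E_P[\mathbf 1\{\rho\ge8\}\log\rho]\le2D(P\|P').\tag{12}$$

Indeed, $D(P\|P')$ is the $P'$-average of $\rho\log\rho-(\rho-1)\log e$. This is nonnegative, and it is at least $\frac12\rho\log\rho$ for $\rho\ge8$.

*Step 1: Smoothing.* Replace each message by many independent noisy copies. Each copy equals the message with a very small probability and is uniform otherwise. The nodes continue with the plurality value. Each copy changes every posterior probability of $(A,B)$ by a factor $1\pm\epsilon$, where $\epsilon$ is as small as we wish.

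Given the original messages and the plurality values, the copies are independent of $(A,B)$. With enough copies, continuity of mutual information lets us assume $\alpha\le2c_1$ and $\beta\le2c_2$, at a coupling error of at most $L^{-2}$. We work with this smoothed conversation.

*Step 2: Segments.* For transcript prefixes $u\preceq v$, put

$$\rho(u,v)=\frac{p(a|v)}{p(a|u)},\qquad\sigma(u,v)=\frac{p(b|v)}{p(b|u)}.$$

Node 1 can compute $\rho$ and node 2 can compute $\sigma$. By Bayes' rule and the rectangle property,

$$p(v|u,a)=p(v|u)\rho,\qquad p(v|u,b)=p(v|u)\sigma,\qquad p(v|u,a,b)=p(v|u)\rho\sigma.\tag{13}$$

The empty prefix is a *cut point*. After a cut point $u$, the next one is the first $v$ with $D(P_{AB|v}\|P_{AB|u})\ge\eta$, or else the end of the transcript. We call $(u,v)$ a *segment*. Since $\mathbb E_P|\log(P/P')|\le D(P\|P')+2$, the last message of a segment raises this divergence by $O(\epsilon)$. So every segment has divergence at most $2\eta$. The expected sum of these divergences is $\alpha+\beta\le4c_2$. The expected number of segments is therefore at most $5c_2/\eta$.

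Call a segment a *jump* if $\rho(u,v)>\lambda$. Call it *bad* if, in addition, $\sigma(u,v)>8$. Given $v$, these two events are independent, and by (12) each has probability at most $4\eta/3$. Hence

$$\Pr(\text{some segment is bad})\le2\eta^2\cdot5c_2/\eta\le10L^{-5}.\tag{14}$$

Let $J(u)$ be the probability, given $(u,a)$, that the segment starting at $u$ is a jump. Apply (12) to the laws $p(\cdot|u,a)$ and $p(\cdot|u)$ of the next cut point. Their divergences have expected sum $\alpha$, so

$$\mathbb E\sum_{\rm jumps}\log\rho\le4c_1,\qquad\mathbb E\sum_uJ(u)=\mathbb E[\text{number of jumps}]\le\frac{4c_1}{\log\lambda}.\tag{15}$$

*Step 3: Phases.* We group the segments into *phases*, in a way that depends on $a$. A phase starting at $u$ ends at the first later cut point $v$ at which the transcript ends or one of the following holds.

1. The last segment is a jump.
2. $\rho(u,v)>\lambda$.
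3. The sum of $J(w)$ over cut points $u\preceq w\prec v$ exceeds 1.
4. The phase has $h=\lceil c_2\log L/(c_1\eta)\rceil$ segments.

By (15), rules 1 and 3 each end at most $4c_1/\log\lambda$ phases on average. The same bound holds for rule 2. To see this, fix $a$ and apply (12) to the laws $p(\cdot|u,a)$ and $p(\cdot|u)$ of the phase end. The logarithms $\log\rho(u,v)$ telescope over the phases, with expected sum $\alpha$. Rule 4 ends at most $5c_2/(\eta h)\le5c_1/\log L$ phases on average. So the number $\Phi$ of phases satisfies

$$\mathbb E[\Phi-1]\le Cc_1/\log L.\tag{16}$$

*Step 4: Simulating a phase with three messages.* Starting from $u$, one *trial* runs as follows.

1. Node 2 draws the next $h$ segments from $p(\cdot|u,b)$, stopping early if the transcript ends. It sends this path.
2. Node 1 finds the phase end $v$ on the path and names at most one candidate. It names $v$ with probability $\rho(u,v)/(3\lambda^2)$, provided that the last segment of $v$ is not a jump. For each cut point $u\preceq w\prec v$ and each possible jump $(w,w')$, it names $w'$ with probability $p(w'|w)\rho(u,w')/(3\lambda^2)$.
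3. Node 2 accepts a candidate of the first kind with probability $1/8$. It accepts one of the second kind with probability $\sigma(w,w')/8$ if $\sigma(w,w')\le8$, and rejects it otherwise.

The probabilities used by node 1 sum to at most 1. Indeed, $\rho(u,w)\le\lambda$ before the phase ends, so a candidate of the first kind has $\rho(u,v)\le\lambda^2$. Also $\sum_wJ(w)\le2$, so $\sum_w\rho(u,w)J(w)\le2\lambda$.

Let $x$ be a phase end whose last segment is not bad. We claim that a trial accepts $x$ with probability

$$p(x|u,a,b)/(24\lambda^2).$$

For the first kind this is immediate from (13). For the second kind, the path passes through $w$ with probability $p(w|u)\sigma(u,w)$, and we multiply by the naming and acceptance probabilities. No other outcome is accepted, so a trial succeeds with probability at most $1/(24\lambda^2)$.

The nodes run $\lambda^3$ independent trials in parallel and move to the first accepted candidate. They then reach each such $x$ with probability at least

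$$(1-e^{-\lambda/24})\,p(x|u,a,b)\ge(1-L^{-6})\,p(x|u,a,b).$$

By (14) and (16), the simulated and true sequences of phase ends can be coupled to agree throughout, except with probability $O(L^{-5})$.

*Step 5: Costs.* All samples are sent by Lemma 1. We first count the bits in phases that begin while the two sequences agree. We may bound this count by averaging over the true phase starts $u$. Given $a$ and such a start, $B$ has law $p(b|u)$.

Node 2 uses the reference law $p(\cdot|u)$. The average divergence is at most $2\eta h$, so a trial costs it $O(c_2\log L/c_1)$ bits on average. By (16), its expected total is $O(\lambda^3c_2\log L)$.

Node 1 sends one of $2h+1$ labels, giving the kind and position of its candidate or saying that there is none. For a jump it also sends $w'$. Its reference law is a uniform label followed by $p(w'|w)$. The log-likelihood ratio is at most $\log(2h+1)=O(\log L)$, plus $\log\rho(w,w')$ for a jump.

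Averaged over $b$, the proposed path has law $p(\cdot|u)$. So $w'$ is named with probability $p(w'|u,a)/(3\lambda^2)$, which is at most the true probability that the phase ends at $w'$. By (15) and (16), the expected total of node 1 is $O(\lambda^3c_1\log L)$.

We stop the simulation after $r$ phases, when all trials of a phase fail, or when a node has sent $L^3$ bits. By Markov's inequality, the bit limit is reached in a phase begun in agreement with probability $o(1/L)$. Bits sent after a disagreement add only $O(L^{-5})L^3$ to the expectations. By (16), $\Pr(\Phi>r)\le Cc_1/(r\log L)$. This gives the stated coupling error.

Finally, make all coins public. Because of the stopping rules, they select among finitely many deterministic protocols and output maps, so they form one finite message. The information that a node reveals is at most its expected number of bits. Since $\lambda^3\log L=o(L^{1/5})$, the lemma follows. ∎

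### 4.4 The Upper Bound

Put $\tau=\sqrt{\Lambda/d}$. For $d\le\sqrt L$ and large $q$, we have $\tau\ge L^{1/5}$. Fix a feasible conversation. By (8), it suffices to achieve $R_1=\Omega((c_1+\gamma)/\tau)$ with depth $d$.

If $\gamma\le4\tau(c_1+\gamma_0)$, the rate $c_1+\gamma_0$ suffices, and it needs no memory.

Otherwise $\gamma>4\tau c_1$, and (2) gives $c_2\ge\gamma-\gamma_0-c_1\ge c_1$. Apply Lemma 4 with $r=\lceil Cd\tau\rceil$. The coupling error $\delta$ satisfies $\delta L\le1+\tau c_1$. Conditioning on whether $\hat\Pi=\Pi$ gives

$$H(Z|\Pi')\le H(Z|\hat\Pi)\le H(Z|\Pi)+\delta L+1.$$

So the parameter $\gamma'$ of $\Pi'$ satisfies $\gamma'\ge\gamma-\tau c_1-2\ge\gamma/2$.

Now use the scheme of Section 2.2 with $\Pi'$ and

$$\theta=\min\left\{\frac1\tau,\ \frac d{3(3r+1)}\right\}=\Omega(1/\tau).$$

Both link constraints hold, because $\theta L^{1/5}\le1$. The depth is at most $3(3r+1)\theta\le d$. By (4), $R_1\ge\theta\gamma/2=\Omega((c_1+\gamma)/\tau)$. This proves Theorem 3.

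## 5 Conclusion

For sensed-noise channels, we have shown that Slepian-Wolf coding together with a conversation about the noise is optimal for every source pair. On channels of size at most $q$, compress-forward loses a worst-case factor $(1+o(1))\Lambda$. The best code of depth $d$, for $1\le d\le\sqrt{\log q}$, loses $\Theta(\sqrt{\Lambda/d})$. Hence no block Markov strategy of bounded depth is within a constant factor of optimal on every three-node MACFCS. Our upper bounds use the additive noise and the independence of the two observations, and we do not know whether they extend to other channels.
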